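# Optimal concentration of measure for quantum states with fixed expectation values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random unit vectors $\psi\in\mathbb C^n$ with $\langle\psi|H|\psi\rangle=E$, where $H$ is any observable and $E$ lies strictly between its extreme eigenvalues. We prove that Lipschitz functions have Gaussian tails governed by the largest eigenvalue of the maximum-determinant state of energy $E$. The prefactor is independent of $n$ and of the spectrum, and the constant in the exponent can be taken arbitrarily close to the optimal one. This strengthens a theorem of Müller, Gross and Eisert. We also prove, up to universal constants and at all scales, their conjecture that coordinate functions concentrate least. For functions that do not depend on the global phase, we find the optimal Gaussian rate up to a universal factor. For non-interacting spins below the middle of the spectrum, at fixed energy density, this rate is $n/\log n$, although general functions do not concentrate at all. The first bound extends to any number of commuting constraints that are satisfied by some full-rank state.

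## I. Introduction

Lévy's Lemma says that a 1-Lipschitz function of a random unit vector in $\mathbb C^n$ has fluctuations of order at most $n^{-1/2}$, with Gaussian tails. Müller, Gross and Eisert [1] proved a version of it for the *mean energy ensemble*, the uniform distribution on
$$
M_E:=\{\psi\in\mathbb C^n:\ \|\psi\|=1,\ \langle\psi|H|\psi\rangle=E\}.
$$
If $E$ is sufficiently far below the arithmetic mean of the spectrum, they show that every $\lambda$-Lipschitz function $f$ with median $\bar f$ satisfies
$$
{\rm Prob}\{|f-\bar f|>\lambda t\}\le a\,n^{3/2}\,e^{-c_0n\left(t-\frac1{4n}\right)^2+2\varepsilon\sqrt n},\qquad c_0=\frac{3E'_{\min}}{32E'} .\tag{1}
$$
Primes denote suitably shifted energies, and $a\ge3040$ and $\varepsilon>1$ depend on the spectrum. To our knowledge, (1) is still the best general bound for this ensemble. Teufel, Tumulka and Vogel [2] later proved a Lévy Lemma with a constant prefactor for GAP measures, but these measures do not fix the energy expectation value.

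Our main contribution is to replace (1) by matching upper and lower bounds that hold for every spectrum. There are two reasons to want them.

### A. Motivation 1: The probabilistic method

Because of the term $2\varepsilon\sqrt n$, the bound (1) is empty for $t\ll n^{-1/4}$. Arguments that need the precision $n^{-1/2}$ of Lévy's Lemma therefore cannot use it, and neither can arguments with more than one constraint. We remove the first restriction, and the second for commuting constraints.

### B. Motivation 2: Statistical mechanics

For non-interacting spins, (1) is trivial. It was shown in [1] that the concentration rate in this case is at most $n^p$ for some $p<1$. The authors asked whether such a rate is attained, and conjectured that no 1-Lipschitz function is more spread out than the most spread-out coordinate.

A separate line of work, based on asymptotic calculations and numerics, finds that the ensemble condenses into the ground state below a critical energy [3, 4, 5]. We prove the conjecture up to universal constants, answer the question, and determine how condensation affects concentration.

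## II. Main Results and Overview

Throughout, $n\ge3$, the eigenvalues of $H$ are $E_1\le\dots\le E_n$, their arithmetic mean is $E_A$, and $E_1<E<E_n$. We write $\psi_k$ for the components of $\psi$ in an orthonormal eigenbasis, and $p_k=|\psi_k|^2$. Then $\psi\in M_E$ if and only if $p$ lies in the polytope
$$
P:=\Big\{p\in\mathbb R_+^n:\ \sum_kp_k=1,\ \sum_kE_kp_k=E\Big\}.
$$

There are two natural probability measures on $M_E$. The normalized Hausdorff measure $\mu_1$ is the one used in [1]. The energy shell measure $\mu_0$ is the unitarily invariant measure conditioned on the energy. Under $\mu_0$, the vector $p$ is uniform on $P$ and the phases are independent and uniform. **All theorems hold for both measures**, and ${\rm Prob}$, $\mathbb E$ and ${\rm Var}$ refer to either one. Lipschitz constants are Euclidean, and $\bar f$ is any median of $f$. The letters $c,C$ denote positive universal constants that may change from line to line.

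Let $\sigma\in P$ be the unique maximizer of $\prod_kp_k$, and let $\sigma_{\max}=\max_k\sigma_k$. This is the spectrum of the determinant maximizer of [1]. For $E<E_A$,
$$
\sigma_k=\frac{E'}{nE'_k},\qquad E'=E+s,\quad E'_k=E_k+s>0,\tag{2}
$$
where the offset $s$ makes $E'$ equal to the harmonic mean of the $E'_k$. For $E=E_A$ we have $\sigma_k=1/n$. The case $E>E_A$ reduces to (2) by $H\mapsto-H$.

**Theorem 1 (Concentration of measure).** *For every $\lambda$-Lipschitz function $f:M_E\to\mathbb R$ and every $t>0$,*
$$
{\rm Prob}\{|f-\bar f|\ge\lambda t\}\le240\,e^{-t^2/(8\sigma_{\max})}.\tag{3}
$$
*For every $\eta\in(0,1)$ there is a constant $a_\eta$, depending only on $\eta$, such that also*
$$
{\rm Prob}\{|f-\bar f|\ge\lambda t\}\le a_\eta\,e^{-(1-\eta)t^2/\sigma_{\max}}.\tag{4}
$$
*Conversely, ${\rm Var}({\rm Re}\,\psi_k)\ge c\,\sigma_k$ for all $H$, $E$ and $k$. No bound of the form (4) holds for all $n,H,E$ with $1-\eta$ replaced by a number larger than one.*

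To compare with (1), note that the offset in [1] makes $E'$ larger than the harmonic mean $E'_H$. Since $E'_H-s$ increases with $s$ [1], that offset is smaller than the one in (2). Since $E'_{\min}/E'$ also increases with $s$, we get $c_0n\le3/(32\sigma_{\max})$. Hence (3) is stronger than (1) whenever (1) applies, and (4) raises the constant $3/32$ to any value below the optimal value $1$.

A Gaussian bound need not be accurate for every $t$. The next theorem describes the worst tail at all scales, and proves the conjecture of [1] up to universal constants.

**Theorem 2 (Coordinates concentrate least).** *Let*
$$
\alpha(t):=\sup_{f\ 1\text{-Lipschitz}}{\rm Prob}\{|f-\bar f|\ge t\},\qquad\tau(t):=\max_{k\in\{1,n\}}{\rm Prob}\{|{\rm Re}\,\psi_k|\ge t\}.
$$
*Then, for all $t>0$,*
$$
\tau(t)\le\alpha(t)\le64\,\tau(t/4)^2 .
$$

Since $\alpha\le1$, this gives $\alpha(t)\le8\tau(t/4)$. In particular, $\|f-\bar f\|_{L^q}\le C\max_k\|{\rm Re}\,\psi_k\|_{L^q}$ for all $q\ge1$ and all 1-Lipschitz $f$.

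**Example 3.** For $H={\rm diag}(1,2,3)\otimes\mathbb 1$, $E=3/2$ and $n\ge8193$, the bound obtained in [1] is
$$
30830\,n^{3/2}e^{-\frac3{64}n\left(t-\frac1{4n}\right)^2+4\sqrt n}.
$$
Here $n\sigma_{\max}=(5+\sqrt7)/4$. Theorem 1 gives both $240\,e^{-0.065\,nt^2}$ and $C\,e^{-0.52\,nt^2}$, with no lower bound on $n$.

Physical quantities are *phase invariant*, meaning that $f(e^{i\vartheta}\psi)=f(\psi)$. Such functions can concentrate much more strongly than coordinates. For $E\le E_A$ we have $\sigma_1\ge\dots\ge\sigma_n$, and we set
$$
\bar\sigma:=\frac{1-\sigma_1}{n-1},\qquad W:=\sum_{k\ge2}(\sigma_k-\bar\sigma)^2,\qquad\kappa:=\sigma_2+\min\Big\{\sigma_1,\frac W{\sigma_1}\Big\}.
$$

**Theorem 4 (Phase-invariant functions).** *Let $E_1<E\le E_A$. Every phase-invariant $\lambda$-Lipschitz function $f:M_E\to\mathbb R$ satisfies*
$$
{\rm Prob}\{|f-\bar f|\ge\lambda t\}\le C\,e^{-ct^2/\kappa}\qquad(t>0).
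$$
*Conversely, some phase-invariant 1-Lipschitz function has variance at least $c\kappa$.*

Next, let $H^{(1)},\dots,H^{(r-1)}$ be commuting observables, where $2\le r<n$. Assume that they are linearly independent together with $\mathbb 1$, and that the prescribed values $E^{(j)}$ are their expectation values in some full-rank density matrix. Using a joint eigenbasis, put
$$
a_k=(1,E_k^{(1)},\dots,E_k^{(r-1)})^T,\qquad b=(1,E^{(1)},\dots,E^{(r-1)})^T .
$$
Let $P=\{p\ge0:\sum_kp_ka_k=b\}$ and $M=\{\psi:p\in P\}$, and define $\mu_0$, $\mu_1$ and $\sigma$ as before. A single observable is the case $r=2$.

**Theorem 5 (Several commuting observables).** *For every $\eta\in(0,1)$ there is a constant $A_\eta$, depending only on $\eta$, such that in this setting every $\lambda$-Lipschitz $f:M\to\mathbb R$ satisfies*
$$
{\rm Prob}\{|f-\bar f|\ge\lambda t\}\le A_\eta^{\,r}\,e^{-(1-\eta)t^2/\sigma_{\max}}\qquad(t>0).
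$$

For $\mu_0$, the prefactor must grow exponentially in $r$. Indeed, take $n=r+1$ and the constraints $p_1=\dots=p_r$. Then $\sigma_{\max}=1/n$, while $p_n$ is uniform on $[0,1]$.

Commutativity cannot simply be dropped. For $\psi=(u,v,v')\in\mathbb C^2\oplus\mathbb C^m\oplus\mathbb C^m$ with $m\ge2$, impose
$$
\|u\|^2=\tfrac2n,\qquad\bar u_1u_2=0,\qquad\|v\|^2-\|v'\|^2=\tfrac n4\big(|u_1|^2-|u_2|^2\big).
$$
The maximally mixed state satisfies these four real constraints. Yet the 2-Lipschitz function $\|v\|^2-\|v'\|^2$ takes only the values $\pm\frac12$, with equal probability by symmetry.

Our last theorem, again for a single observable, locates the median.

**Theorem 6 (Estimation of the median).** *Let $Z\in\mathbb C^n$ have independent, centered, circular complex Gaussian components with $\mathbb E|Z_k|^2=\sigma_k$. If $f:\mathbb C^n\to\mathbb R$ is $\lambda$-Lipschitz, then its median and its mean on $M_E$ both differ from $\mathbb Ef(Z)$ by at most $C\lambda\sqrt{\sigma_{\max}}$.*

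When $n\sigma_{\max}$ is bounded, this error is $O(n^{-1/2})$. The estimate of the median in [1] has error $O(n^{-1/4})$.

## III. Implications for Statistical Mechanics

Suppose that $E\le E_A$ and that there is a gap $\Delta=E_2-E_1>0$. For $E<E_A$, (2) gives $n\sigma_2=(E-E_1+E_1')/(\Delta+E_1')$. Also $W\le\sum_{k\ge2}\sigma_k^2\le\sigma_2$. Therefore
$$
\sigma_2\le\frac1n\max\Big\{1,\frac{E-E_1}\Delta\Big\},\qquad\sigma_2\le\kappa\le2\min\Big\{\sqrt{\sigma_2},\frac{\sigma_2}{\sigma_1}\Big\}.\tag{5}
$$

Consider $m$ qubits, so that $n=2^m$, and suppose that $\|H\|/\Delta$ is at most polynomial in $m$. By Theorem 4, phase-invariant functions concentrate at a rate $1/\kappa\ge\sqrt n/{\rm poly}(m)$ at every energy $E_1<E\le E_A$. If the ground state weight $\sigma_1$ is bounded below, the rate is at least $n/{\rm poly}(m)$.

**Example 7 (Non-interacting spins).** *Take $m$ spins with levels $0$ and $1$, and $E=\rho m$ with fixed $\rho\in(0,\frac12)$. As $m\to\infty$, we have $\sigma_1\to1-2\rho$ and $\kappa\asymp m/n$, with constants depending on $\rho$.*

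*Proof.* By (5), $\sigma_k\le m/n$ for $k\ge2$. By Hoeffding's inequality, at most $2ne^{-2\delta^2m}$ levels satisfy $|E_k-m/2|>\delta m$. For every fixed $\delta>0$, the excited levels among these have total weight tending to zero. The energy constraint thus gives $\rho=(1-\sigma_1)/2+o(1)$.

Now (2) gives $s=\rho m/(n\sigma_1-1)\to0$, and hence $\sigma_2\sim\rho m/n$. The claim about $\kappa$ follows from (5). ∎

This answers the question of [1]. By Theorem 1, ${\rm Var}({\rm Re}\,\psi_1)$ stays bounded below, so no rate $n^p$ with $p>0$ holds for all Lipschitz functions. The obstruction is the phase of the condensate described in [3, 5]. For phase-invariant functions the optimal rate is $n/\log n$, which exceeds every $n^p$ with $p<1$.

The square root in (5) is needed at the condensation threshold.

**Example 8 (Critical energy).** Let $H$ have one level $0$, and let the levels $1$ and $2$ each have multiplicity $(n-1)/2$. Choose $E$ so that $s=n^{-1/2}$ in (2). Then $E\to4/3$, $\sigma_1\asymp n^{-1/2}$ and $W\asymp1/n$, so $\kappa\asymp n^{-1/2}$. Thus even a bounded, gapped Hamiltonian can have phase-invariant fluctuations of order $n^{-1/4}$.

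## IV. Invitation: removing two amplitudes

The set $M_E$ is not convex, but it becomes convex when the amplitudes of the lowest and the highest level are removed. This extends Archimedes' theorem, by which deleting one complex coordinate maps the uniform measure on a sphere to the uniform measure on a ball. It allows us to use the midpoint argument of Arias-de-Reyna, Ball and Villa [6].

We need Prékopa's theorem [7]. Marginals of log-concave functions are log-concave, and a measure $\nu$ with a log-concave density satisfies
$$
\nu(\theta S+(1-\theta)T)\ge\nu(S)^\theta\nu(T)^{1-\theta}\tag{6}
$$
for compact sets $S,T$ and $0<\theta<1$. We also use that $d\mu_1/d\mu_0$ is proportional to the energy uncertainty $\Delta H=(\sum_kp_kE_k^2-E^2)^{1/2}$. This is the case $r=2$ of Lemma 10(a) below.

**Proposition 9.** *Let $d_1,\dots,d_n>0$ be such that $\|\psi\|_d^2:=\sum_kd_k|\psi_k|^2$ is constant on $M_E$. If $f:M_E\to\mathbb R$ is 1-Lipschitz for $\|\cdot\|_d$, then for all $t>0$*
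$$
{\rm Prob}\{|f-\bar f|\ge t\}\le4\,{\rm Prob}\{d_1p_1+d_np_n\ge t^2/4\}^2 .
$$

*Proof.* Let $z=\Pi\psi:=(\psi_2,\dots,\psi_{n-1})$. The two constraints determine $p_1$ and $p_n$ from $z$:
$$
p_1(z)=\frac{E_n-E-\sum_{1<k<n}(E_n-E_k)|z_k|^2}{E_n-E_1},\qquad
p_n(z)=\frac{E-E_1-\sum_{1<k<n}(E_k-E_1)|z_k|^2}{E_n-E_1}.
$$
Both functions are concave, so $D:=\Pi M_E=\{z:p_1(z)\ge0,\ p_n(z)\ge0\}$ is convex.

The numbers $p_2,\dots,p_{n-1}$ are affine coordinates on $P$, and the area element of $z_k=\sqrt{p_k}e^{i\vartheta_k}$ is $\frac12dp_k\,d\vartheta_k$. Hence $z$ is uniform on $D$ under $\mu_0$. Under $\mu_1$ its density is proportional to $\Delta H$. Expanding $\sum_kp_k(E_k-E_1)(E_n-E_k)$ gives
$$
(\Delta H)^2=(E-E_1)(E_n-E)-\sum_{1<k<n}(E_k-E_1)(E_n-E_k)|z_k|^2,
$$
which is concave in $z$. In both cases, the law $\nu$ of $z$ has a log-concave density.

Let $S=\{f\ge\bar f+t\}$ and $T=\{f\le\bar f\}$, and let $R$ be the value of $\|\cdot\|_d^2$ on $M_E$. For $\psi\in S$ and $\phi\in T$, the point $z=\Pi(\psi+\phi)/2$ lies in $D$, so it is the projection of a point of $M_E$. By the parallelogram law,
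$$
d_1p_1(z)+d_np_n(z)=R-\sum_{1<k<n}d_k|z_k|^2\ge R-\Big\|\frac{\psi+\phi}2\Big\|_d^2=\frac{\|\psi-\phi\|_d^2}4\ge\frac{t^2}4 .
$$
Applying (6) with $\theta=\frac12$ gives
$$
\tfrac12{\rm Prob}(S)\le\nu(\Pi S)\,\nu(\Pi T)\le{\rm Prob}\{d_1p_1+d_np_n\ge t^2/4\}^2 .
$$
Adding the same bound for $-f$ proves the claim. ∎

*Proof of Theorem 2.* The function ${\rm Re}\,\psi_k$ is 1-Lipschitz and has median $0$, so $\tau\le\alpha$. The phase of $\psi_k$ is uniform and independent of $p$, so
$$
{\rm Prob}\{p_k\ge t^2/8\}\le2\,{\rm Prob}\{|{\rm Re}\,\psi_k|\ge t/4\}.
$$
Hence ${\rm Prob}\{p_1+p_n\ge t^2/4\}\le4\tau(t/4)$. Now apply Proposition 9 with all $d_k=1$. ∎

## V. Proof of the main theorems

We work in the setting of Theorem 5, and write $\mathbb E_0,\mathbb E_1$ for expectations under $\mu_0,\mu_1$. Besides Prékopa's theorem, we use three known facts.

- **(F1)** A log-concave probability density $\varphi$ on $\mathbb R^r$ with mean $b$ satisfies $\sup\varphi\le e^r\varphi(b)$ [8].
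- **(F2)** In dimension at most three, a log-concave probability density with covariance $\Sigma$ is at most $C/\sqrt{\det\Sigma}$. If $\Sigma=\mathbb 1$, it is at least $c$ within distance $1/9$ of its mean [9, Theorem 5.14].
- **(F3)** A convex body $K\subset\mathbb R^r$ satisfies ${\rm vol}(K-K)\le\binom{2r}r{\rm vol}(K)\le4^r{\rm vol}(K)$ [10].

We first compare the two measures. Part (b) below is a classical moment comparison for log-concave tails [11], whose short proof we include.

**Lemma 10 (The two measures).**

*(a) We have $d\mu_1=\omega\,d\mu_0$, where $\omega$ is proportional to $\det(\sum_kp_ka_ka_k^T)^{1/2}$.*

*(b) For $q\ge1$, $(\mathbb E_0\omega^q)^{1/q}\le q^{r/2}$. Hence $\mu_1(B)\le q^{r/2}\mu_0(B)^{1-1/q}$ for all Borel sets $B$ and $q>1$.*

*(c) If $r=2$, then $\mathbb E_0\omega^2\le2$ and $\mu_1(B)\ge\mu_0(B)^2/24$.*

*Proof.* (a) The subset of $M$ where some $p_k$ vanishes has lower dimension. Elsewhere the Euclidean metric is $\sum_k\big(dp_k^2/(4p_k)+p_k\,d\vartheta_k^2\big)$. Let $L$ be the linear space parallel to $P$, and let $\Lambda={\rm diag}(p)$, viewed as a quadratic form. The squared volume density is proportional to $\det\Lambda\cdot\det(\Lambda^{-1}|_L)$. By Jacobi's identity for complementary minors, this equals $\det(\Lambda|_{L^\perp})$, which is proportional to $\det\sum_kp_ka_ka_k^T$.

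(b) Suppose that $\omega^{1/\beta}$ is concave on $P$. By Minkowski's determinant inequality, this holds for $\beta=r/2$. The function $u\mapsto\mu_0\{\omega^{1/\beta}>u\}$ is then log-concave and equals $1$ at $u=0$. Hence $F(u):=\mu_0\{\omega>u\}$ satisfies
$$
F(q^\beta u)\le F(u)^q\qquad(q\ge1).\tag{7}
$$
Since $uF(u)\le\int_0^uF$ and $\int_0^\infty F=1$,
$$
\mathbb E_0\omega^q=q^{\beta q}\int_0^\infty qu^{q-1}F(q^\beta u)\,du\le q^{\beta q}\int_0^\infty q\Big(\int_0^uF\Big)^{q-1}F(u)\,du=q^{\beta q}.
$$
The second claim is Hölder's inequality.

(c) For $r=2$, the function $\omega^2\propto\sum_kp_kE_k^2-E^2$ is affine on $P$. We may therefore take $\beta=\frac12$, which gives $\mathbb E_0\omega^2\le2$. The Paley–Zygmund inequality yields $F(\frac12)\ge\frac18$. By (7) with $\beta=1$, we get $F(\frac1{2q})\ge8^{-1/q}\ge1-3/q$. Thus $\mu_1(B)\ge\frac1{2q}(\mu_0(B)-3/q)$. Choose $q=6/\mu_0(B)$. ∎

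Next we represent $\mu_0$ by conditioned exponential variables. This representation is due to Barvinok and Hartigan [12]. Barvinok and Rudelson [13] combined it with bounds on isotropic log-concave densities to estimate volumes of polytopes.

All $\sigma_k$ are positive, so the Lagrange condition gives a linear functional $\ell$ on $\mathbb R^r$ with $\ell(a_k)=1/\sigma_k$. Put
$$
w_k=\frac{\psi_k}{\sqrt{\sigma_k}},\qquad x_k=|w_k|^2,\qquad g_k=\sigma_ka_k,\qquad Q(w)=\sum_kx_kg_k .
$$
Then $\ell(g_k)=1$, $\sum_kg_k=b$ and $M=\{Q=b\}$. In particular, $\sum_kx_k=n$ on $M$. After a linear change of coordinates in $\mathbb R^r$, we may assume
$$
\sum_kg_kg_k^T=\mathbb 1,\qquad\text{so that}\qquad|g_k|\le1,\quad\sum_k|g_k|^2=r.
$$
A $\lambda$-Lipschitz function of $\psi$ is a $\lambda\sqrt{\sigma_{\max}}$-Lipschitz function of $w$.

Let $V(\zeta)$ be the $(n-r)$-dimensional volume of $\{x\ge0:\sum_kx_kg_k=\zeta\}$. If $\xi_1,\dots,\xi_n$ are independent exponential variables of mean one, then $\sum_k\xi_kg_k$ has density
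$$
\varphi(\zeta)=e^{-\ell(\zeta)}V(\zeta).
$$
This density is log-concave, with mean $b$ and covariance $\mathbb 1$.

**Lemma 11 (Occupation numbers).**

*(a) For all $\zeta\in\mathbb R^r$, $V(b+\zeta)\le e^{r+\ell(\zeta)}V(b)$.*

*(b) Let $r=2$ and $y\in\mathbb R_+^n$. Then $\mu_0\{x_k\ge y_k\text{ for all }k\}\le e^{2-\sum_ky_k}$. If $\sum_ky_k\le1/9$, this event has probability at least $c$ under both measures.*

*(c) Let $r=2$ and $|u_k|\le\frac12$ for all $k$. Then $\mathbb E_0\exp\sum_ku_k(x_k-1)\le C\exp\sum_ku_k^2$.*

*Proof.* Part (a) is (F1) applied to $\varphi$.

For (b), translating $x$ by $-y$ shows that the probability under $\mu_0$ equals
$$
\frac{V(b-\sum_ky_kg_k)}{V(b)}=e^{-\sum_ky_k}\,\frac{\varphi(b-\sum_ky_kg_k)}{\varphi(b)} .
$$
The upper bound follows from (F1). The lower bound follows from (F2) and Lemma 10(c).

For (c), the vector $\sum_k\xi_kg_k/(1-u_k)$ is log-concave with covariance at least $\frac49\mathbb 1$. Its density at $b$ is
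$$
\prod_k(1-u_k)\cdot\varphi(b)\cdot\mathbb E_0e^{\sum_ku_kx_k}.
$$
By (F2), this is at most $C$, and $\varphi(b)\ge c$. It remains to use $-u-\ln(1-u)\le u^2$ for $|u|\le\frac12$. ∎

With several constraints, deleting coordinates need not produce a convex set. We therefore thicken subsets of $M$ to sets of full dimension. The proof in [1], following Gromov, uses Euclidean neighborhoods for this purpose. We use translations of the occupation numbers, which preserve the volume of the fibers exactly.

*Proof of Theorem 5.* Let $f$ be 1-Lipschitz in $w$, and put $\epsilon=\eta/4$, $S=\{f\ge\bar f+t\}$ and $T=\{f\le\bar f\}$. We may assume that $S$ is not empty. Let $K={\rm conv}\{0,g_1,\dots,g_n\}$. Define
$$
S'=\{w\in\mathbb C^n:\ Q(w)\in b+rK,\ {\rm dist}(w,S)\le\sqrt r\},
$$
and define $T'$ in the same way.

Every $\zeta\in rK$ can be written as $\sum_ky_kg_k$ with $y\ge0$ and $\sum_ky_k\le r$. The translation $x\mapsto x+y$, with phases held fixed, maps $M$ into $\{Q=b+\zeta\}$. It moves $w$ by at most $\sqrt r$, because $(\sqrt{x_k+y_k}-\sqrt{x_k})^2\le y_k$. Lebesgue measure on $\mathbb C^n$ is $\pi^ndx$ times the uniform law of the phases, so Fubini's theorem gives
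$$
{\rm vol}(S')\ge\pi^nV(b)\,\mu_0(S)\,r^r{\rm vol}(K),\tag{8}
$$
and likewise for $T'$.

Take $w\in S'$ and $w'\in T'$, and put $h=\epsilon(1-\epsilon)\|w-w'\|^2$. Then
$$
h\ge h_0:=\epsilon(1-\epsilon)(t-2\sqrt r)_+^2 .
$$
Since $Q$ is quadratic,
$$
Q(\epsilon w+(1-\epsilon)w')=\epsilon Q(w)+(1-\epsilon)Q(w')-\epsilon(1-\epsilon)Q(w-w')=:b+\zeta,
$$
where $\zeta\in rK-hK$ and $\ell(\zeta)\le r-h$. Let $N$ be the norm with unit ball $K-K$. Then $N(\zeta)\le r+h$, and therefore
$$
\ell(\zeta)\le r-(1-\epsilon)h_0-\epsilon h\le2r-(1-\epsilon)h_0-\epsilon N(\zeta).
$$
We integrate Lemma 11(a) over all such $\zeta$. Using $\int e^{-\epsilon N}=r!\,\epsilon^{-r}{\rm vol}(K-K)$ and (F3), we obtain
$$
{\rm vol}(\epsilon S'+(1-\epsilon)T')\le\pi^nV(b)\,e^{3r-(1-\epsilon)h_0}\,r!\,(4/\epsilon)^r{\rm vol}(K).
$$
Together with (6) for Lebesgue measure, (8) and $r!\le r^r$, this yields
$$
\mu_0(S)^\epsilon\mu_0(T)^{1-\epsilon}\le(4e^3/\epsilon)^r\,e^{-(1-\epsilon)h_0}.
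$$

Whichever measure defines the median, Lemma 10(b) with $q=2$ shows that $\mu_0(T)\ge2^{-r-2}\ge4^{-r}$. Also $(t-2\sqrt r)_+^2\ge(1-\epsilon)t^2-4r/\epsilon$. Hence
$$
\mu_0(S)\le(16e^7/\epsilon)^{r/\epsilon}\,e^{-(1-\epsilon)^3t^2}.
$$
By Lemma 10(b) with $q=1/\epsilon$, we have ${\rm Prob}(S)\le\epsilon^{-r/2}\mu_0(S)^{1-\epsilon}$ for both measures. Add the same bound for $-f$ and use $(1-\epsilon)^4\ge1-\eta$. The theorem follows with $A_\eta=2\epsilon^{-1/2}(16e^7/\epsilon)^{1/\epsilon}$. ∎

From now on, $r=2$.

*Proof of Theorem 1.* Let $\chi$ be the measure $\delta_0+\frac12e^{y/2}dy$ on $[0,\infty)$, so that $e^{x/2}=\chi([0,x])$. By Lemma 11(b),
$$
\mathbb E_0e^{(x_1+x_n)/2}=\iint\mu_0\{x_1\ge y,\ x_n\ge y'\}\,d\chi(y)\,d\chi(y')\le e^2\Big(\int e^{-y}d\chi\Big)^2=4e^2 .
$$
The Cauchy–Schwarz inequality and Lemma 10(c) give $(\mathbb Ee^{(x_1+x_n)/4})^2\le8e^2$ for both measures. Apply Proposition 9 with $d_k=1/\sigma_k$, followed by Markov's inequality. For every $f$ that is 1-Lipschitz in $w$, we get
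$$
{\rm Prob}\{|f-\bar f|\ge t\}\le32e^2e^{-t^2/8}\le240\,e^{-t^2/8}.\tag{9}
$$
This implies (3). The bound (4) is the case $r=2$ of Theorem 5.

For the converse statements, Lemma 11(b) gives ${\rm Var}({\rm Re}\,\psi_k)=\frac12\sigma_k\mathbb Ex_k\ge c\sigma_k$. Finally, let $H$ be a projection of rank $n/2$ and let $E=1/4$. Then $M_E$ is a product of two spheres, both measures are the product of the uniform measures, and $\sigma_{\max}=\sigma_1=3/(2n)$. As $n\to\infty$, the variable ${\rm Re}\,\psi_1/\sqrt{\sigma_1}$ converges in law to a centered Gaussian of variance $\frac12$. Its tail at $u$ is $e^{-(1+o(1))u^2}$ as $u\to\infty$, which excludes any constant larger than one in (4). ∎

*Proof of Theorem 4, upper bound.* Let $\lambda=1$. If $\kappa\ge\sigma_1/2$, the claim follows from (3). We may thus assume $\kappa<\sigma_1/2$, which implies $\sigma_2<\sigma_1/2$ and $W\le\kappa\sigma_1$.

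Extend $f$ to a 1-Lipschitz function on $\mathbb C^n$. Since $f$ is phase invariant on $M_E$ and the phases are independent and uniform, $f(\psi)$ has the same law as $f(|\psi_1|,\psi_2,\dots,\psi_n)$. The latter differs from
$$
f_0(\psi):=f(\sqrt{\sigma_1},\psi_2,\dots,\psi_n)
$$
by at most $X:=\big||\psi_1|-\sqrt{\sigma_1}\big|$. The function $f_0$ is $\sqrt{\sigma_2}$-Lipschitz in $w$, so (9) bounds its tail by $240\,e^{-t^2/(8\kappa)}$.

It remains to control $X$. On $M_E$ we have $\sum_k\sigma_k(x_k-1)=\sum_k(x_k-1)=0$. Therefore
$$
(\sigma_1-\bar\sigma)(x_1-1)=-Y,\qquad Y:=\sum_{k\ge2}(\sigma_k-\bar\sigma)(x_k-1).
$$
Since $\bar\sigma\le\sigma_1/2$, this gives $|p_1-\sigma_1|\le2|Y|$. If $W=0$, then $X=0$. Otherwise, apply Lemma 11(c) with $u_1=0$ and
$$
u_k=\pm\tfrac12(\sigma_k-\bar\sigma)\min\{y/W,\,1/\sigma_2\}\qquad(k\ge2).
$$
Markov's inequality yields, for $y>0$,
$$
\mu_0\{|Y|\ge y\}\le C\exp\Big(-\frac14\min\Big\{\frac{y^2}W,\frac y{\sigma_2}\Big\}\Big).
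$$
If $X\ge t$, then $2|Y|\ge|p_1-\sigma_1|\ge t\max\{t,\sqrt{\sigma_1}\}$. Hence $\mu_0\{X\ge t\}\le Ce^{-t^2/(16\kappa)}$. By Lemma 10(b), a bound of the same form holds for $\mu_1$.

We have shown that ${\rm Prob}\{|f-\bar f_0|\ge t\}\le Ce^{-ct^2/\kappa}$. This forces $|\bar f-\bar f_0|\le C\sqrt\kappa$, so the same bound, with other constants, holds around $\bar f$. ∎

*Proof of Theorem 4, lower bound.* We give one function for each term in $\kappa$. The function
$$
f_1=\tfrac12\big(|\psi_1+\psi_2|-|\psi_1-\psi_2|\big)=\frac{2\,{\rm Re}(\bar\psi_1\psi_2)}{|\psi_1+\psi_2|+|\psi_1-\psi_2|}
$$
is phase invariant and 1-Lipschitz, and it has mean zero. The denominator is at most $2\sqrt{p_1+p_2}$. Averaging over the phases and using Lemma 11(b), we find
$$
{\rm Var}f_1\ge\tfrac12\,\mathbb E\frac{p_1p_2}{p_1+p_2}\ge\tfrac14\,\sigma_2\,\mathbb E\min\{x_1,x_2\}\ge c\,\sigma_2 .
$$

The second function is $|\psi_1|$, and we may assume $W>0$. The matrix $(\langle g_j,g_k\rangle)_{j,k}$ is then the orthogonal projection onto the span of $(1,\dots,1)$ and $\sigma$. Put $U=\frac n{n-1}(\sigma_1-\frac1n)^2\le\sigma_1^2$, so that $\sum_k(\sigma_k-\frac1n)^2=W+U$. Then
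$$
\delta^2:=1-|g_1|^2=1-\frac1n-\frac{(\sigma_1-1/n)^2}{W+U}=\frac{n-1}n\cdot\frac W{W+U}\ge\frac13\min\Big\{1,\frac W{\sigma_1^2}\Big\}.
$$
The log-concave vector $(\sum_k\xi_kg_k,\ \xi_1)\in\mathbb R^3$ has a covariance matrix of determinant $\delta^2$. Its density at $(b,\cdot)$, divided by $\varphi(b)$, is the density of $x_1$ under $\mu_0$. By (F2), the latter density is at most $C/\delta$.

For a sufficiently small universal $c_1\le\frac12$, it follows that
$$
\mu_0\{|\sqrt{x_1}-v|\le c_1\delta\}\le\tfrac12\qquad\text{for all }v\ge0 .
$$
Indeed, for $v\le3$ the event confines $x_1$ to an interval of length at most $14c_1\delta$. For $v>3$ it implies $x_1\ge6$, which has probability at most $e^{-4}$ by Lemma 11(b). By Lemma 10(c), the complementary event has probability at least $c$ under both measures. Taking $v=\mathbb E\sqrt{x_1}$ gives
$$
{\rm Var}|\psi_1|\ge c\,\sigma_1\delta^2\ge c\min\{\sigma_1,W/\sigma_1\}.
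$$
One of the two functions therefore has variance at least $c\kappa$. ∎

## VI. Approximate sampling of the manifold

The vector $Z$ of Theorem 6 is the output of the sampling algorithm proposed in [1], where its error was roughly estimated as $n^{-1/4}$. Theorem 6 bounds this error for every spectrum. For the proof, we perturb $\mu_0$ slightly into a measure of bounded entropy relative to the Gaussian, and apply Talagrand's inequality [14]. For the Gaussian measure $\gamma$ with density $\pi^{-n}e^{-\|w\|^2}$, this inequality reads $W_2(\nu,\gamma)^2\le D(\nu\|\gamma)$, where $W_2$ is the quadratic Wasserstein distance and $D$ is the relative entropy.

*Proof of Theorem 6.* Draw $w$ from $\mu_0$, and independently draw $u$ uniformly from the unit disc in $\mathbb R^2$. Put
$$
w'_k=e^{\langle u,g_k\rangle/2}w_k,\qquad x'_k=|w'_k|^2,
$$
and let $\nu$ be the law of $w'$. We have $|\langle u,g_k\rangle|\le|g_k|\le1$, and $\mathbb E_0x_k\le e^2$ by Lemma 11(b). Hence
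$$
\mathbb E\|w'-w\|^2\le\sum_k|g_k|^2\,\mathbb E_0x_k\le2e^2.\tag{10}
$$

On strictly positive $x$, the map $(x,u)\mapsto x'$ is injective, since $u$ is the critical point of the strictly convex function $v\mapsto\sum_kx'_ke^{-\langle v,g_k\rangle}+\langle v,b\rangle$. Its differential is
$$
dx'_k=e^{\langle u,g_k\rangle}\big(dx_k+x_k\langle du,g_k\rangle\big).
$$
Split $\mathbb R^n$ into the tangent space of the fiber and its orthogonal complement. The map in parentheses is then block triangular, so the Jacobian equals $e^{\langle u,b\rangle}\det G(x)$, where $G(x)=\sum_kx_kg_kg_k^T$. Thus $x'$ has density $[\pi V(b)e^{\langle u,b\rangle}\det G(x)]^{-1}$ on its range.

The phases of $w'$ are still independent and uniform. Using $\sum_kx_k=n$, $\sum_kx_kg_k=b$ and $\varphi(b)=e^{-n}V(b)$, we obtain
$$
D(\nu\|\gamma)=-\ln(\pi\varphi(b))-\mathbb E_0\ln\det G(x)+\mathbb E\sum_kx_k\big(e^{\langle u,g_k\rangle}-1-\langle u,g_k\rangle\big).
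$$
The first term is at most $C$ by (F2). The third is at most $2e^2$, as in (10).

For the second term, the Cauchy–Binet formula gives
$$
\det G(x)=\sum_{j<k}\det(g_j,g_k)^2x_jx_k .
$$
The coefficients sum to one, and those involving a given index $k$ sum to $|g_k|^2$. By Jensen's inequality, $\ln\det G(x)\ge\sum_k|g_k|^2\ln x_k$. The function $y\mapsto\mu_0\{x_k\ge y\}$ is log-concave, equals $1$ at $0$, and is at least $c$ at $1/9$. Hence $\mu_0\{x_k<y\}\le Cy$, and so $\mathbb E_0\ln x_k\ge-C$. Altogether, $D(\nu\|\gamma)\le C$.

Now let $f$ be 1-Lipschitz in $w$. Talagrand's inequality and (10) give $|\mathbb E_0f-\int f\,d\gamma|\le C$. By Lemma 10(c) and (9),
$$
|\mathbb E_1f-\mathbb E_0f|\le\big(2\,\mathbb E_0(f-\mathbb E_0f)^2\big)^{1/2}\le C.
$$
By (9) again, mean and median differ by at most $C$ under either measure. Rescaling from $w$ to $\psi$ turns $\gamma$ into the law of $Z$, which proves the theorem. ∎

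## VII. Conclusions

For every observable and every energy strictly inside its spectral range, concentration in the mean energy ensemble is determined, up to universal constants, by two coordinates. The optimal Gaussian rate is of order $1/\sigma_{\max}$ for general functions, and of order $1/\kappa$ for phase-invariant ones. The two rates can differ enormously when a non-degenerate ground state is macroscopically occupied. Physical quantities can then concentrate strongly even though the state vector does not.

We have not proved Poincaré or logarithmic Sobolev inequalities with these constants, and it would be interesting to know whether they hold. It also remains open which additional hypothesis would extend Theorem 5 to non-commuting observables.
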